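# The Nelder–Mead simplex method can fail from an open set of initial simplices on smooth strongly convex functions in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the Nelder–Mead simplex method minimizes a smooth strongly convex function from almost every initial simplex. In dimension $n\ge52$ it need not. There are $C^\infty$ functions, arbitrarily close to $\mathbf x^{\mathrm T}\mathbf x$, on which the method fails from every initial simplex in a nonempty open set, which depends on the function. The simplices stay nearly regular and never shrink. The result is for exact arithmetic and the usual reflection parameter $1$. The other parameters are arbitrary.

*Keywords:* Nelder–Mead method; Simplex; Effect of dimensionality; Nonconvergence; Spectral gap

*AMS Subject Classification:* 90C56; 90C30; 65K05

## 1. Introduction

Suppose that the problem

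$$\min_{\mathbf x\in\mathbb R^n} f(\mathbf x)\tag{1}$$

has to be solved from function values alone. The simplex method of Nelder and Mead [12] is a common choice, although it has long been observed to deteriorate as $n$ grows [15,16].

Its general convergence theorems concern low dimensions. For strictly convex functions with bounded level sets, Lagarias *et al.* [10] prove convergence to the minimizer when $n=1$, and convergence of the diameters to zero when $n=2$. Lagarias, Poonen and Wright [9] prove that the planar method without expansions finds the minimizer if, in addition, $f$ is $C^2$ with positive definite Hessian. Galántai [4] obtains conditions for the convergence of the simplices from infinite matrix products. On the negative side, McKinnon [11] constructs strictly convex planar functions and a special initial triangle from which the method converges to a non-minimizer. His triangles degenerate, and in his $C^2$ example the Hessian is singular at the limit.

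Han and Neumann [6] study $\mathbf x^{\mathrm T}\mathbf x$ in all dimensions, with the minimizer as a vertex. Under an assumption on the order of the vertices, they exhibit a quadratic form that reflections preserve, and they prove convergence provided that contractions occur infinitely often. They regard the quadratic as a local model of a smooth function, and they suggest a probabilistic analysis for general initial simplices.

This raises a basic question. A counterexample that needs one exact initial simplex disappears when that simplex is perturbed at random. On a smooth strongly convex function, does the method succeed from *almost every* initial simplex?

We show that for $n\ge52$ the answer is no. There are arbitrarily small smooth perturbations of $\mathbf x^{\mathrm T}\mathbf x$ on which the method, with reflection parameter $1$, reflects forever from an *open set* of initial simplices and never improves its best vertex. Thus the planar theorems of refs. [9,10] do not extend to high dimensions even up to sets of measure zero. We know of no earlier example of failure with positive probability on a smooth strongly convex function.

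The one deep result we use is the spectral gap theorem of Bourgain and Gamburd [2], in the form given by Benoist and de Saxcé [1]. We also adapt three older ideas: the arithmetic of chains of regular tetrahedra [14], the weight function of Erdős and Selfridge [3], and the use of Lie brackets in control theory [7].

Section 2 recalls the method. Section 3 states and proves the theorem. Section 4 discusses its scope.

## 2. The Nelder–Mead simplex method

We use the version in ref. [10]. Its parameters are $\alpha$ (reflection), $\beta$ (expansion), $\gamma$ (contraction) and $\delta$ (shrinkage). Throughout, $\alpha=1$. This covers the standard choice $\{1,2,\frac12,\frac12\}$ and the dimension-dependent choice of Gao and Han [5].

ONE ITERATION OF THE NELDER–MEAD ALGORITHM

1. *Sort the vertices so that $f(\mathbf x_0)\le\dots\le f(\mathbf x_n)$.*
2. *Compute the reflection point*
$$\mathbf x_{\rm r}=\frac2n\sum_{i=0}^{n-1}\mathbf x_i-\mathbf x_n.\tag{2}$$
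3. *Replace $\mathbf x_n$ by $\mathbf x_{\rm r}$ and end the iteration if*
$$f(\mathbf x_0)\le f(\mathbf x_{\rm r})<f(\mathbf x_{n-1}).\tag{3}$$
4. *Otherwise try an expansion if $f(\mathbf x_{\rm r})<f(\mathbf x_0)$, and a contraction if $f(\mathbf x_{\rm r})\ge f(\mathbf x_{n-1})$. Shrink if the contraction is rejected.*

In our examples (3) always holds, however ties are broken in step 1. The details of step 4 are therefore irrelevant. We write $S_k$ for the $k$th simplex, and we identify a simplex with the list of its vertices in $\mathbb R^{n(n+1)}$. The method is invariant under affine changes of variables [10].

## 3. The effect of dimensionality

Let $n\ge52$. Let $\Delta=[\mathbf v_1,\dots,\mathbf v_{n+1}]$ be a regular simplex with unit edges, placed so that the centroid of $\mathbf v_{52},\dots,\mathbf v_{n+1}$ is the origin. These subscripts are permanent labels and do not refer to function values.

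**THEOREM 3.1** *Let $n\ge52$, $r\ge2$ and $\varepsilon>0$. There are a compactly supported $\varphi\in C^\infty(\mathbb R^n)$ with $\|\varphi\|_{C^r}<\varepsilon$ and an open neighbourhood $\mathcal U$ of $\Delta$ with the following properties. The function*

$$f(\mathbf x)=\mathbf x^{\mathrm T}\mathbf x+\varphi(\mathbf x)$$

*is strongly convex, with minimizer $\mathbf 0$. From every $S_0\in\mathcal U$, the Nelder–Mead method with $\alpha=1$ takes a reflection step at every iteration. The volume of $S_k$ is constant, its edge lengths lie in $[1-\varepsilon,1+\varepsilon]$, the best function value never improves, and $f$ is never evaluated within distance $1/3$ of $\mathbf 0$.*

**COROLLARY 3.2** *Let $n\ge52$ and $\alpha=1$.*

*(a) For every nondegenerate simplex $S$ there is a $C^\infty$ strongly convex function that the method fails to minimize from all initial simplices near $S$.*

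*(b) Every $C^\infty$ strongly convex function has $C^\infty$ strongly convex perturbations, arbitrarily close to it in the $C^2$ norm, that the method fails to minimize from a nonempty open set of initial simplices.*

Part (a) includes the usual initial simplex $[\mathbf x_0,\mathbf x_0+\tau\mathbf e_1,\dots,\mathbf x_0+\tau\mathbf e_n]$, with $\mathbf x_0$ ranging over an open set.

The idea of the proof is as follows. Only $51$ vertices move, in $17$ triples. While one triple is being reflected, its vertices stay on a two-dimensional ellipsoid. We want these ellipsoids to approach a common level set of $f$, which a generic initial simplex does not arrange. Reflections cannot change the affine map that makes the simplex regular, but they can rotate the regular simplex, and we choose $f$ so that a small rotation removes the discrepancy.

Small bumps on $f$ dictate the order of the reflections. They make the method measure the discrepancy by its own comparisons and then carry out a correcting rotation. The same bumps must serve every $S_0\in\mathcal U$, and for $f$ to be smooth they must be far apart compared with their heights. Sections 3.2 and 3.3 provide this spacing.

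### 3.1 *Reflection formulas*

Call $\mathbf v_1,\dots,\mathbf v_{51}$ the *moving* vertices and the others the *fixed* vertices. Their squared norms are, respectively,

$$f_\infty:=\frac12+\frac1{2n-100}\qquad\text{and}\qquad\frac12-\frac1{2n-100}\ge\frac14.\tag{4}$$

Let $\mathbf c$ be the centroid of $\Delta$ and put $\mathbf n_i=\mathbf v_i-\mathbf c$. For $i\le51$, the facet opposite $\mathbf v_i$ contains $\mathbf 0$ and has normal $\mathbf n_i$. Let $R_i$ be the orthogonal reflection in that facet. If $A$ is an invertible affine map, then applying (2) to vertex $i$ of $A\Delta$ gives $AR_i\Delta$.

Divide the moving labels into $17$ triples, indexed by $j$ modulo $17$. For triple $j$ we use the following objects.

- $D_j$ is the span of its three normals, and $\mathbf a_j$ is their sum.
- $\Pi_j$ is the plane spanned by the differences of its vertices, so that $D_j=\Pi_j\oplus\mathbb R\mathbf a_j$.
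- $E_j=\mathbf c+D_j$, and $\Sigma_j=\{\mathbf x\in E_j:\|\mathbf x\|^2=f_\infty\}$ is a sphere containing its vertices.
- $G_j\cong SO(3)$ is the rotation group of $D_j$, acting trivially on $D_j^\perp$. Its elements with axis $\mathbf a_j$ are called *turns*.

The $51$ normals are linearly independent, and $\|\mathbf c\|^2<f_\infty$. Hence the spaces $E_j$ meet only at $\mathbf c$, and the spheres $\Sigma_j$ are disjoint. We have $\sum_j\mathbf a_j=(n-50)\mathbf c$ and $\langle\mathbf a_i,\mathbf a_j\rangle<0$ for $i\ne j$.

By symmetry, $\Pi_j$ is orthogonal to $\mathbf c$ and to $D_i$ for $i\ne j$. The group $G_j$ preserves $\Sigma_j$ and fixes all vertices outside triple $j$. Its turns commute with $G_i$ for $i\ne j$.

Until the end of Section 3.3 we consider one triple, label it $1,2,3$, and omit $j$. A *word* is a finite sequence of these letters with no two consecutive letters equal. We identify $i_1\cdots i_m$ with $R_{i_1}\cdots R_{i_m}$. A *frame* is an orthogonal map $g$ of $D$, extended trivially to $D^\perp$. Its vertices are $g\mathbf v_1,g\mathbf v_2,g\mathbf v_3\in\Sigma$.

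If a word $w$ ends in $i$, its *tip* from $g$ is $gw\mathbf v_i$. The points that $w$ *creates* from $g$ are the tips of its nonempty initial segments. Let $T_m(g)$ consist of the vertices of $g$ and the tips of all words of length at most $m$. It has at most $3\cdot2^m$ points.

**LEMMA 3.3** *Distinct nonempty words have distinct tips from $g$, and no tip is a vertex of $g$. Distinct points of $T_m(g)$ are at least $n^{-m}$ apart. The projection onto $\Pi$ of each point of $T_m(I)$ has norm at least $n^{-m}/2$.*

*Proof* We may take $g=I$. Choose a prime $p$ for which the $p$-adic absolute value $\Lambda=|2/n|_p$ exceeds $1$. Let $w$ begin with $i$, let $i'$ be another letter, and let $\lambda(\mathbf x)$ be the $i$th minus the $i'$th barycentric coordinate of $\mathbf x$.

The function $\lambda$ is integral at the vertices of $\Delta$ and equals $-1-2/n$ at the first created point. By (2) and the ultrametric inequality, $|\lambda|_p=\Lambda^k$ at the $k$th created point. So no tip is a vertex of $\Delta$, and $\lambda\ne0$ at each tip. If two distinct words had the same tip, that point would be both a vertex of the frame reached by the shorter word and a tip from that frame. This has just been excluded.

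The barycentric coordinates of points of $T_m(I)$ lie in $n^{-m}\mathbb Z$. The two bounds now follow from $\|\sum x_i\mathbf v_i\|^2=\frac12\sum x_i^2$ when $\sum x_i=0$, and from $\langle\mathbf x,\mathbf v_i-\mathbf v_{i'}\rangle=\lambda(\mathbf x)/2$. ■

In particular, distinct words are distinct maps, and $w\mathbf v_i=\mathbf v_i$ only if $w$ omits the letter $i$.

We use the following case of Theorem 1.2 in ref. [1]. *Let a probability measure on $SO(3)$ be supported on finitely many matrices with algebraic entries that generate a dense subgroup. Then its averaging operator has spectral radius less than $1$ on the mean-zero functions in $L^2(SO(3))$.* All densities and $L^2$ norms below refer to Haar probability measure.

For a multiple $\ell$ of $4$, a *block* is a concatenation of $\ell/4$ words from $\{1213,1323,1313\}$. Blocks begin with $1$ and end with $3$, so any concatenation of blocks is a word. Let $N$ be the number of blocks, and put $P\mu(x)=N^{-1}\sum_w\mu(xw^{-1})$, where the sum is over blocks.

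**LEMMA 3.4** *Words of even length are dense in $G$. For some $\ell$, we have $N\ge10^5$ and $P$ has norm at most $10^{-4}$ on mean-zero functions.*

*Proof* For $\ell=4$, the self-adjoint operator $PP^*$ averages over the elements $w^{-1}w'$. These have algebraic entries in a suitable orthonormal basis, and they include $3(12)3$ and $3(1321)3$. By Lemma 3.3, these two rotations have infinite order and do not commute. They therefore generate a dense subgroup. The quoted theorem gives $\|P\|<1$ on mean-zero functions. The operator for general $\ell$ is a power of this one. ■

We fix such an $\ell$.

### 3.2 *Steering past obstacles*

For large integers $s$ put

$$\sigma_s=\lfloor s^{1/10}\rfloor,\qquad\rho_s=e^{-\sqrt s}.$$

Two frames $g,g'$ are *$(m,d)$-apart* if the distance between $T_m(g)$ and $T_m(g')$ exceeds $d$. The next lemma joins two frames with an error that is exponentially small in $s$, while keeping the created points apart on the much larger scale $\rho_s$.

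**LEMMA 3.5** *Let $s\ge s_0$, with $s_0$ sufficiently large, and write $\sigma=\sigma_s$, $\rho=\rho_s$. Suppose that some points of $\Sigma$ are marked, each with an integer rank $t\in[s_0,s]$, and that at most $t^3$ have rank $t$. Let $g,g'\in G$, and let $\mathcal O$ be a set of at most $s^2$ frames. Assume that*

*(a) $g$ and $g'$ are $(\sigma^4/2,25\rho)$-apart from each other and from each frame in $\mathcal O$;*

*(b) no word of length at most $\sigma_t/2$ beginning with $1$ creates from $g$ a point within $3.5\rho_t$ of a marked point of rank $t$, and the same holds for $g'$ and words beginning with $3$.*

*Then there is a word $W$ of $8s$ blocks with $\|gW-g'\|\le2\cdot4^{-s}$ such that*

*(i) every point created by $W$ from $g$, other than the vertices of $gW$, is more than $2\rho_t$ from every marked point of rank $t$;*

*(ii) the frame $g_i$ reached after $i$ blocks is $(2\sigma,10\rho)$-apart from each frame in $\mathcal O$, and from $g_{i'}$ whenever $|i-i'|\ge\sigma^3$.*

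*Proof* We grow random paths from both ends and join them in the middle.

*Step 1: Safe frames.* For a marked point $\mathbf y$ of rank $t$, put $L_{\mathbf y}=\lfloor\sigma_t/(2\ell)\rfloor$. For large $s_0$ we have $\sum_{\mathbf y}2^{-L_{\mathbf y}}\le10^{-5}$ and $6\rho_t<n^{-\sigma_t}$.

For $x\in G$, let $k_{\mathbf y}(x)$ be the least $k<L_{\mathbf y}$ such that some sequence of $k+1$ blocks creates from $x$, during its last block, a point within $3\rho_t$ of $\mathbf y$. If there is no such $k$, put $k_{\mathbf y}(x)=L_{\mathbf y}$. Call $x$ *safe* if

$$\Phi(x):=\sum_{\mathbf y}2^{-k_{\mathbf y}(x)}<1.$$

No block starting at a safe frame creates a point in any of these balls. By (b), all frames within $4^{-s}$ of $g$ are safe.

By Lemma 3.3, at most one word of length at most $\sigma_t$ has its tip in the ball around $\mathbf y$. Hence $k_{\mathbf y}(xw)\ge L_{\mathbf y}-1$ for all blocks $w$ with at most one exception. For the exception, $k_{\mathbf y}(xw)\ge k_{\mathbf y}(x)-1$. The average of $\Phi(xw)$ over blocks is therefore at most $2\Phi(x)/N+2\cdot10^{-5}$. Thus all but a fraction $10^{-4}$ of the blocks lead from a safe frame to a safe frame.

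*Step 2: Two random paths.* Put $L=4s$. Choose $X_0$ uniformly in the ball of radius $4^{-s}$ around $g$. Given $X_i$, put $X_{i+1}=X_iw$, with $w$ uniform among the blocks that lead to safe frames. Define $X'_0,\dots,X'_L$ from $g'$ in the same way, using inverse blocks both for the steps and in the definition of safety. The estimates of this step apply to both paths.

Let $\mu$ be the density of $X_i$ restricted to an event determined by $X_0,\dots,X_i$. On the same event, the density of $X_{i+1}$ is at most $P\mu/(1-10^{-4})$. Lemma 3.4 gives $\|P\mu\|_2\le\|\mu\|_1+10^{-4}\|\mu\|_2$. By iteration, the density of $X_{i+k}$ on that event has $L^2$ norm at most

$$1.001\|\mu\|_1+2^{-k}\|\mu\|_2.\tag{5}$$

Let $\mu_i$ be the density of $X_i$. Since $\|\mu_0\|_2=O(8^s)$, we obtain

$$\|\mu_i\|_2\le1.001+O(2^{-i}8^s),\qquad\|\mu_L\|_2\le1.002,\qquad\|\mu_L-1\|_2\le0.07.\tag{6}$$

Next let $k,m\le\sigma^3$, let $\mathbf y\in T_m(I)$, and let $C$ be a ball of radius $20\rho$. We claim that

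$$\Pr(X_{i+k}\mathbf y\in C\mid X_0,\dots,X_i)=O(\sigma^34^{-k}).\tag{7}$$

Each sequence of $k$ blocks has probability at most $4^{-k}$. By Lemma 3.3, $C$ contains at most one point of $T_{k\ell+m}(X_i)$. Write $\mathbf y=u\mathbf v_a$, where $u$ has length at most $m$. Two sequences $w,w'$ give the same point only if $u^{-1}w^{-1}w'u$ reduces to a word omitting $a$. There are at most two such words of each length, which proves (7).

Call the first path *bad* if some $X_i$ with $i\ge\sigma^3$ fails to be $(2\ell\sigma^2,20\rho)$-apart from a frame in $\mathcal O$, or from some $X_{i'}$ with $i'\le i-\sigma^3$. By (7), this has probability at most $s^{O(1)}4^{2\ell\sigma^2-\sigma^3}=o(1)$. Define badness of the second path likewise.

*Step 3: Joining the paths.* Let $\mu_w$ be the density of $X_L$ restricted to the event that the block sequence $w$ is chosen. Define $\mu'_{w'}$ similarly. A triple $(w,w',x)$ describes two paths that meet at $x$, and we give it weight $\mu_w(x)\mu'_{w'}(x)\,dx$.

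By (6), the total weight is $1+\langle\mu_L-1,\mu'_L-1\rangle>0.99$. An event of probability $p$ that concerns only the first path has weight at most $p+\|\mu_L\|_2\|\mu'_L-1\|_2\le p+0.08$, and similarly for the second path. So the triples in which neither path is bad have weight greater than $0.8$.

Fix $i\in[\sigma^2,L-\sigma^2]$, $i'\in[0,L]$ and $\mathbf y,\mathbf y'\in T_{2\sigma}(I)$. We bound the weight of the event

$$\|X_i\mathbf y-X'_{i'}\mathbf y'\|\le20\rho.\tag{8}$$

Partition $\Sigma$ into cells by a cubical grid of side $\rho$. Let $\mu^C$ be the density of $X_L$ restricted to $X_i\mathbf y\in C$. Let $\mu'^C$ be the density of $X'_L$ restricted to $X'_{i'}\mathbf y'\in C$. By (5)–(7),

$$\sum_C\|\mu^C\|_2^2\le3\max_C\Pr(X_i\mathbf y\in C)+2\cdot4^{i-L}\|\mu_i\|_2^2=O(\sigma^34^{-\sigma^2}).$$

Also $\sum_C\|\mu'^C\|_2^2\le\|\mu'_L\|_2^2$. Each cell is within $20\rho$ of only $O(1)$ cells. By the Cauchy–Schwarz inequality, (8) has weight $O(\sigma^22^{-\sigma^2})$.

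There are $O(s^216^\sigma)$ choices of $i,i',\mathbf y,\mathbf y'$, so these events have total weight $o(1)$. The same is true with the paths exchanged. We can therefore choose a meeting pair in which neither path is bad and none of these events occurs.

*Step 4: Conclusion.* Let $W$ follow the first path and then the second path in reverse. Then $X_0W=X'_0$, which gives the bound on $\|gW-g'\|$.

We check (ii) for the path starting at $X_0$, with $20\rho$ in place of $10\rho$. Frames in $\mathcal O$ are covered by (a) and the absence of badness. So are pairs of frames in the same half. Step 3 covers a pair $X_i,X'_{i'}$ unless both indices lie outside $[\sigma^2,L-\sigma^2]$. Three cases remain.

- If both indices are small, (a) applies.
- If both are large, the frames are fewer than $\sigma^3$ blocks apart, and nothing is claimed.
- If $i$ is small and $i'$ is large, then $T_{2\sigma}(X_i)\subset T_{2\ell\sigma^2}(X_0)$ and $T_{2\sigma}(X'_{i'})\subset T_{2\ell\sigma^2}(X_L)$, and the first path is not bad. The opposite case is symmetric.

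Every point in (i) is either created in the first half of $W$ or reflected away in the second half. It is therefore created by one of the two paths, and it avoids the balls of radius $3\rho_t$. Replacing $X_0$ by $g$ moves every point by at most $4^{-s}$, which gives (i) and (ii). ■

### 3.3 *Branching itineraries*

Different initial simplices will follow different sequences of reflections. We record all the possibilities for one triple in a graph.

**DEFINITION 3.6** *A* plan *is a directed graph whose nodes and arcs have integer ranks $s\ge s_0$, with $O(s)$ of each rank. An arc of rank $s$ joins two distinct nodes of rank $s-1$ or $s$. Each node has a* type*, which is a word of even length from a fixed finite list. There is an initial node of rank $s_0$ and empty type.*

*Each arc of rank $s$ has a* prefix *in $\{\emptyset,1232,2132\}$, a* suffix *in $\{\emptyset,12\}$, and a* shift *$h\in G$ with $\|h-I\|\le e^{-c_0s}$, where $c_0>0$ is fixed. A word for the arc consists of its prefix, $8s$ blocks and its suffix. The arc* uses *the first letter of such a word at its start and the last letter at its end. Arcs meeting at a node must use different letters there.*

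**LEMMA 3.7** *Let $\eta>0$, and let $s_0$ be sufficiently large in terms of $\eta$, the list of types and the constants in Definition 3.6. We can assign to each node of type $u$ a frame $\tau u$, where $\tau$ is a turn through an angle less than $\eta$ and the initial node receives $I$. We can also assign to each arc of rank $s$, from $g$ to $g'$, a word $W$ for that arc which contains all three letters and satisfies*

$$\|gW-hg'\|\le2\cdot4^{-s}.\tag{9}$$

*Mark the vertices of all node frames, and all points created along arcs other than the vertices of $gW$. Give each mark the rank of its node or arc. The assignments can be made so that any two marks, of ranks $t\le t'$, are more than $2\rho_t$ apart.*

*Proof* For $s=s_0,s_0+1,\dots$ we place the nodes of rank $s$ and then build the arcs of rank $s$, one at a time. There are $O(t^2)\le t^3$ marks of rank $t$. Besides the separation of marks, we maintain the following property.

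$(*)$ If an unbuilt arc uses the letter $i$ at a placed node $g$, then no word of length at most $\sigma_t$ beginning with $i$ creates from $g$ a point within $4\rho_t$ of a mark of rank $t$.

For the initial node this follows from Lemma 3.3.

*Placing a node.* We make two requirements on $g=\tau u$. The set $T_{\sigma_t}(g)$ must be more than $4\rho_t$ from each existing mark of rank $t$. Also, $g$ must be $(\sigma_s^4,30\rho_s)$-apart from the placed nodes of ranks $s-1$ and $s$.

Choose the angle of $\tau$ uniformly in $(-\eta,\eta)$. By Lemma 3.3, $\tau$ carries a given point of $T_m(u)$ into a given ball of radius $d$ with probability $O(n^md/\eta)$. The probability that a requirement fails is therefore at most a constant times

$$\eta^{-1}\sum_{t\ge s_0}t^3(2n)^{\sigma_t}\rho_t+\eta^{-1}s(4n)^{\sigma_s^4}\rho_s.$$

This tends to zero as $s_0\to\infty$, so a suitable $\tau$ exists. The two requirements and Lemma 3.3 preserve separation and $(*)$, since only nodes of ranks $s-1$ and $s$ have unbuilt arcs.

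*Building an arc.* Let the arc have prefix $w'$ and suffix $w''$. Apply Lemma 3.5 to $gw'$ and $hg'(w'')^{-1}$, taking for $\mathcal O$ the other nodes of ranks $s-1$ and $s$. Because $\|h-I\|=o(\rho_s)$, hypothesis (a) follows from the placement of the nodes, and hypothesis (b) follows from $(*)$.

Attaching the prefix and suffix gives a word $W$ satisfying (9). It contains all three letters, because $g$ and $gW$ have no common vertex. The new marks are separated from the old ones by (i), and by $(*)$ for the points created in the prefix or reflected away in the suffix. Conclusion (ii) preserves $(*)$ at the nodes in $\mathcal O$.

Let $\mathbf y$ be a new mark. Let $\mathbf y'$ be another new mark, or the tip of a word of length at most $\sigma_s$ that leaves $g$ or $gW$ by a letter which $W$ does not use there. These points are the tips from $g$ of different words, so $\mathbf y\ne\mathbf y'$.

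They lie in sets $T_{2\sigma_s}(g_i)$ and $T_{2\sigma_s}(g_{i'})$. Their distance exceeds $10\rho_s$, by (ii) if $|i-i'|\ge\sigma_s^3$ and by Lemma 3.3 otherwise. Since $\|gW-g'\|=o(\rho_s)$, this proves the remaining separation and preserves $(*)$ at $g$ and $g'$. ■

### 3.4 *Errors and their correction*

We return to all $17$ triples. Let $\theta_{j,1},\theta_{j,2},\theta_{j,3}$ be orthonormal coordinates of the orthogonal projection onto $D_j$, and put $\theta_{j,0}=1$. Choose an orthonormal basis $\{\mathbf d_{j,l,a}:0\le l,a\le3\}$ of $\Pi_{j+1}\oplus\dots\oplus\Pi_{j+8}$, with each vector lying in one of these planes. For a fixed $\varepsilon_0>0$ define

$$Q_{j,l}(\mathbf x)=\sum_{a=0}^3\langle\mathbf d_{j,l,a},\mathbf x\rangle\,\theta_{j,a}(\mathbf x),$$

$$F_{j,0}=\mathbf x^{\mathrm T}\mathbf x+\varepsilon_0Q_{j,0},\qquad F_{j,l}=\theta_{j,l}+\varepsilon_0Q_{j,l}\quad(l=1,2,3).$$

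Each $Q_{j,l}$ vanishes on $E_j$. Hence $F_{j,0}=f_\infty$ on $\Sigma_j$, and $\pi_j=(F_{j,1},F_{j,2},F_{j,3})$ preserves distances on $\Sigma_j$. Near $\Sigma_j$, our objective will be $F_{j,0}$ plus bumps whose positions are specified through $\pi_j$.

The *errors* of an affine map $B$ are the functions

$$e_{j,l}(B)=(F_{j,l}\circ B-F_{j,l})\big|_{\Sigma_j}.$$

They belong to the nine-dimensional space $\mathcal P_j$ of restrictions to $\Sigma_j$ of polynomials of degree at most two. Let $\mathfrak{so}(V)$ be the space of skew-symmetric maps of $V=\bigoplus_jD_j$, extended by zero on $V^\perp$. Write $\mathbf x\wedge\mathbf y=\mathbf x\mathbf y^{\mathrm T}-\mathbf y\mathbf x^{\mathrm T}$.

**LEMMA 3.8** *The derivative at $I$ of $B\mapsto(e_{j,l}(B))_{j,l}$ maps $\mathfrak{so}(V)$ onto $\bigoplus_j\mathcal P_j^4$.*

*Proof* Fix $j,l,a$, and let $\mathbf d=\mathbf d_{j,l,a}\in\Pi_k$. Then $j$ belongs to $J=\{k-8,\dots,k\}$ and $j\ne k$. Let $\lambda$ be an affine function on $E_j$ with $\lambda(\mathbf c)=0$.

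The vectors $\mathbf c$ and $\mathbf a_i$, $i\in J$, are linearly independent. So there is $\mathbf m\in\Pi_j+\operatorname{span}\{\mathbf a_1,\dots,\mathbf a_{17}\}$ such that $\langle\mathbf m,\cdot\rangle$ equals $\lambda$ on $E_j$ and vanishes on $E_i$ for $i\in J\setminus\{j\}$. Put $K=\mathbf d\wedge\mathbf m$.

In the direction $K$, the derivative of $e_{i,l'}$ at $\mathbf y\in\Sigma_i$ is $\langle\nabla F_{i,l'}(\mathbf y),K\mathbf y\rangle$. The term $\mathbf x^{\mathrm T}\mathbf x$ contributes nothing, because $K$ is skew-symmetric. The rest of the gradient is a vector in $D_i$ plus $\varepsilon_0\sum_{a'}\theta_{i,a'}(\mathbf y)\mathbf d_{i,l',a'}$. There are four cases.

- If $i\notin J$, then $K\mathbf y$ is a multiple of $\mathbf d$, which is orthogonal to all these vectors.
- If $i\in J\setminus\{j,k\}$, then $K\mathbf y=\mathbf 0$.
- If $i=k$, then $K\mathbf y$ is a multiple of $\mathbf m$. This vector is orthogonal to $D_k$. It is also orthogonal to $\Pi_{k+1},\dots,\Pi_{k+8}$, because $j$ is not among these indices modulo $17$.
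- If $i=j$, then $K\mathbf y=\lambda(\mathbf y)\mathbf d$.

Thus the derivative of $e_{j,l}$ is $\varepsilon_0\theta_{j,a}\lambda$, and all the other derivatives vanish. The products $\theta_{j,a}\lambda$ span the quadratics on $E_j$ that vanish at $\mathbf c$. Every element of $\mathcal P_j$ has such a representative, since we may add a multiple of $\|\mathbf x\|^2-f_\infty$. ■

We next choose coordinates for the errors that comparisons of two vertices can detect. For each triple, labelled $1,2,3$, choose words $u_1,\dots,u_9$ of even length, and put $\mathbf p_q=u_q\mathbf v_1$ and $\mathbf p'_q=u_q\mathbf v_2$. We require the nine functionals $e\mapsto e(\mathbf p_q)$ on $\mathcal P_j$ to be independent. We require the same of the eight functionals $e\mapsto e(\mathbf p_q)-e(\mathbf p'_q)$, $q\le8$.

Each requirement can be met by some rotations $u_q\in G_j$. For the second, note that a function satisfying $e(g\mathbf v_1)=e(g\mathbf v_2)$ for all $g\in G_j$ is constant. By analyticity, both requirements hold on a dense open subset of $G_j^9$, and Lemma 3.4 supplies the words. Collecting over all $j$, put

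$$\xi=\big(e_{j,0}(\mathbf p_q)-e_{j,0}(\mathbf p'_q)\big)_{q\le8},\qquad\zeta=\big(e_{j,0}(\mathbf p_1);\ e_{j,l}(\mathbf p_q)\big)_{1\le l\le3,\ q\le9}.$$

Then $z=(\xi,\zeta)$ is a system of linear coordinates for the errors, and $\xi$ determines each $e_{j,0}$ up to a constant. We use the maximum norm $|\cdot|$ for these vectors. By Lemma 3.8, for each coordinate $\nu$ there is $K_\nu\in\mathfrak{so}(V)$ along which the derivative of $z$ at $I$ is the unit vector $\mathbf e_\nu$.

The outcome of a comparison will be recorded only in the position of the triple that made it. We must therefore produce $K_\nu$ or $-K_\nu$ while the other triples act identically in the two cases.

**LEMMA 3.9** *For each $j$ and $K\in\mathfrak{so}(V)$ there are $\kappa>0$ and indices $j_1,\dots,j_M$ with the following property. For all small $a>0$ there are $h_i^\pm\in G_{j_i}$ such that $\|h_i^\pm-I\|=O(a^\kappa)$, $h_i^+=h_i^-$ whenever $j_i\ne j$, and*

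$$h_1^\pm\cdots h_M^\pm=I\pm aK+o(a).$$

*Proof* The set $\mathfrak m$ of such $K$ is a linear subspace containing $\mathfrak{so}(D_j)$. Let $K\in\mathfrak m$ and $K'\in\mathfrak{so}(D_i)$. Let $U^\pm$ be the products for $K$ with $\sqrt a$ in place of $a$. Then

$$e^{\sqrt aK'}U^\pm e^{-\sqrt aK'}(U^\pm)^{-1}=I\pm a[K',K]+o(a).$$

So $\mathfrak m$ is invariant under brackets with the Lie algebra generated by all the $\mathfrak{so}(D_i)$.

For $i\ne k$ and unit vectors $\mathbf p\in\Pi_i$, $\mathbf p'\in\Pi_k$, we have

$$[\mathbf p\wedge\mathbf a_i,\mathbf a_k\wedge\mathbf p']=\langle\mathbf a_i,\mathbf a_k\rangle\,\mathbf p\wedge\mathbf p',$$

$$[\mathbf p\wedge\mathbf p',\mathbf p'\wedge\mathbf a_k]=\mathbf p\wedge\mathbf a_k,\qquad[\mathbf a_i\wedge\mathbf p,\mathbf p\wedge\mathbf a_k]=\mathbf a_i\wedge\mathbf a_k.$$

Hence the generated algebra is $\mathfrak{so}(V)$. This algebra is simple and $\mathfrak m$ is a nonzero ideal in it, so $\mathfrak m=\mathfrak{so}(V)$. ■

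Fix one exponent $\kappa\le1$ that works for all the $K_\nu$.

### 3.5 *The objective function*

We now specify a schedule of *runs*. In each run, one triple follows one arc of its plan. Unless stated otherwise, an arc ends at a new node of empty type, has empty prefix and suffix, and has shift $I$.

Let the coordinate $\nu$ belong to triple $j$ and to the word $u_q$. A *correction of $\nu$ with amplitude $a$* consists of the following runs.

1. Triple $j$ goes to a new node of type $u_q$, called a *fork*.
2. It leaves the fork along one of two arcs. The $-$ branch has prefix $1232$, and the $+$ branch has prefix $2132$.
3. For $i=1,\dots,M$, triple $j_i$ makes a run with the shift $h_i^\pm$ that Lemma 3.9 provides for $j$, $K_\nu$ and $a$. If $j_i=j$, there is one arc on each branch. If $j_i\ne j$, there is a single arc.
4. The two branches of triple $j$ are joined at a new node by two arcs, one of which has suffix $12$.

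A *round of size $a$* corrects each $\xi$-coordinate once, with amplitude $a/2$. Put $b_s=(2/3)^s$. *Stage $s$* treats the $\zeta$-coordinates in turn. For each of them it performs $s$ rounds, of sizes

$$b_s,\ \tfrac23b_s,\ \dots,\ (\tfrac23)^{s-1}b_s,$$

and then corrects that coordinate with amplitude $b_s/2$. The schedule consists of stages $s_0,s_0+1,\dots$.

Give rank $s$ to the nodes and arcs introduced in stage $s$. This stage has $O(s)$ runs and involves every triple. Its shifts are $I+O(b_s^\kappa)$. The letters used are $3,1$ at an ordinary node, $3,1,2$ at a fork, and $3,2,1$ at a join. Thus each triple has a plan, and we realize these plans by Lemma 3.7.

Allot to each run as many consecutive *positions* as the length of its word, or of its longer word if it has two. Stage $s$ has $O(s^2)$ positions. Give them decreasing, equally spaced *heights*. The first is $b_s^{\kappa/2}$, and the progression leads to the first height $b_{s+1}^{\kappa/2}$ of the next stage. The spacing is at least

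$$c_1b_s^{\kappa/2}/s^2\tag{10}$$

for a constant $c_1>0$.

Each mark $\mathbf y$ receives the height $H_{\mathbf y}$ of the position at which it is reflected away. The only exception is that vertices $1$ and $2$ of a fork both receive the height of the first position after the fork. These heights are well defined. Every word contains all three letters, only forks have two outgoing arcs, and both branches reflect vertex $3$ of a fork at their third step.

Suppose that $\mathbf y$ is vertex $1$ of a fork of rank $s$ that belongs to a $\zeta$-coordinate $e_{j,l}(\mathbf p_q)$. Then put

$$\Gamma_{\mathbf y}(\mathbf x)=\sqrt{b_s}\,\big(F_{j,l}(\mathbf x)-F_{j,l}(\mathbf y)\big).$$

For all other marks put $\Gamma_{\mathbf y}=0$.

Choose smooth functions $\chi_j$ equal to $1$ near $\Sigma_j$, with disjoint compact supports that avoid $\mathbf 0$ and the fixed vertices. Choose a smooth $\psi$ on $\mathbb R^3$ that equals $1$ on the ball of radius $1/2$ and vanishes outside the unit ball. Writing $t(\mathbf y)$ for the rank of $\mathbf y$, define

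$$\varphi(\mathbf x)=\sum_j\chi_j(\mathbf x)\left[\varepsilon_0Q_{j,0}(\mathbf x)+\sum_{\text{marks }\mathbf y\in\Sigma_j}\psi\!\left(\frac{\pi_j(\mathbf x)-\pi_j(\mathbf y)}{\rho_{t(\mathbf y)}}\right)\big(H_{\mathbf y}+\Gamma_{\mathbf y}(\mathbf x)\big)\right].\tag{11}$$

For each $m$, the terms of rank $t$ have total $C^m$ norm

$$O\big(t^2b_t^{\kappa/2}e^{m\sqrt t}\big).$$

This is summable in $t$, so $\varphi\in C^\infty$. Moreover, $\|\varphi\|_{C^r}$ is as small as we wish if $\varepsilon_0$ is small and $s_0$ is large. Then $f=\mathbf x^{\mathrm T}\mathbf x+\varphi$ is strongly convex. Its minimizer is $\mathbf 0$, because $\varphi$ vanishes near $\mathbf 0$.

### 3.6 *Nonconvergence*

*Proof of Theorem 3.1* We choose $\varepsilon_0$ first, then a small $\eta$, and then a large $s_0$. The constants implied by $O(\cdot)$ below may depend on $n$ and $\varepsilon_0$, but not on $\eta$, $s_0$ or $s$. For an affine map $B$, let $\|B-I\|=\sup_{\|\mathbf x\|\le1}\|B\mathbf x-\mathbf x\|$. Put

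$$\mathcal U=\{A\Delta:\ A\text{ affine},\ \|A-I\|<\eta/2,\ |z(A)|<b_{s_0}\}.$$

Affine maps correspond bijectively and linearly to lists of $n+1$ vertices, so $\mathcal U$ is an open neighbourhood of $\Delta$. Fix $S_0=A\Delta\in\mathcal U$. We prove by simultaneous induction that the method follows the schedule and that the errors decrease.

*Step 1: The form of the simplex.* At the start of each run, the simplex is

$$Bg_1\cdots g_{17}\Delta,$$

where $g_j$ is the frame at the current node of triple $j$. Initially $B=A$. The frames of all triples other than the one about to run are turns, so they commute with its reflections.

Suppose that triple $j$ follows a word $W$ from $g_j$ to $g'_j$, along an arc with shift $h$. The new simplex has the same form, with $B$ replaced by $B\tilde h$, where $\tilde h=g_jW(g'_j)^{-1}$. By (9),

$$\|\tilde h-h\|\le2\cdot4^{-s}.\tag{12}$$

During this run every moving vertex has the form $B'\mathbf y$, where $B'\in\{B,B\tilde h\}$ and $\mathbf y$ is a mark of rank at most $s$.

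*Step 2: The decisions of the method.* Suppose that, for a run in stage $s$, both maps $B'$ satisfy

$$\|B'-I\|\le\eta,\qquad|z(B')|=O(b_s^\kappa).\tag{13}$$

For a vertex $B'\mathbf y$ with $\mathbf y\in\Sigma_j$, we have $\chi_j(B'\mathbf y)=1$ and

$$\|\pi_j(B'\mathbf y)-\pi_j(\mathbf y)\|=O(b_s^\kappa)<\rho_s/2.$$

By the separation in Lemma 3.7, the factor $\psi$ in (11) equals $1$ for $\mathbf y$ and $0$ for every other mark on $\Sigma_j$. Therefore

$$f(B'\mathbf y)=f_\infty+H_{\mathbf y}+e_{j,0}(B')(\mathbf y)+\Gamma_{\mathbf y}(B'\mathbf y)=f_\infty+H_{\mathbf y}+O(b_s^\kappa).\tag{14}$$

The last term is negligible compared with the spacing (10). By (4), the fixed vertices have smaller values than all moving vertices. Hence the vertex scheduled for reflection is the worst one. At a fork, the worst vertex is either $1$ or $2$, and the plan has a branch for each possibility.

The vertex scheduled next is never the one just created. This holds within an arc by the definition of a word, and between arcs of one triple because they use different letters at their common node. By (14), the vertex scheduled next has a larger value than the new point, and the fixed vertices have smaller values. So (3) holds, and the method completes the run.

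*Step 3: The effect of a correction.* Every amplitude in stage $s$ lies between $b_s^2/2$ and $b_s/2$. Thus $4^{-s}=o(a)$. By Lemma 3.9 and (12), a correction of $\nu$ along the $\pm$ branch replaces $B$ by $B(I\pm aK_\nu+o(a))$. Since $z$ is a smooth function of $B$ and $\|B-I\|\le\eta$, its effect for large $s_0$ is

$$z\ \longmapsto\ z\pm a\,\mathbf e_\nu+O(\eta a).\tag{15}$$

Within the correction, $B$ moves by $O(b_s^\kappa)$. On the way to the fork it moves only by $O(4^{-s})$.

At a fork with frame $\tau u_q$, put $\omega=f(B\tau\mathbf p_q)-f(B\tau\mathbf p'_q)$. The method takes the $-$ branch if $\omega>0$ and the $+$ branch if $\omega<0$. It may take either if $\omega=0$. The two heights in (14) cancel, and $\|\tau-I\|<\eta$. Hence

$$\omega=z_\nu+O(\eta|\xi|)\quad\text{for a }\xi\text{-coordinate},\tag{16}$$

$$\frac{\omega}{\sqrt{b_s}}=z_\nu+O\!\left(\eta|z|+\frac{|\xi|}{\sqrt{b_s}}\right)\quad\text{for a }\zeta\text{-coordinate}.\tag{17}$$

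*Step 4: Decrease of the errors.* Consider a round of size $a$ that starts with $|\xi|\le a$. By (16), each correction has the sign opposite to its coordinate, unless that coordinate is $O(\eta a)$. In either case, (15) leaves the coordinate at most $a/2+O(\eta a)$ in absolute value. The number of coordinates is fixed. So for small $\eta$ the round ends with $|\xi|\le\frac23a$, and it changes $\zeta$ by $O(\eta a)$.

Now suppose that stage $s$ starts with $|z|\le b_s$. Its first $s$ rounds give $|\xi|\le b_s^2$. Their sizes form a geometric progression, so together they change $\zeta$ by $O(\eta b_s)$. The error term in (17) is then $O(\eta b_s+b_s^{3/2})=O(\eta b_s)$.

The ensuing correction therefore leaves its $\zeta$-coordinate at most $b_s/2+O(\eta b_s)$ in absolute value. It changes all other coordinates by $O(\eta b_s)$. In particular $|\xi|\le b_s$ again, and the argument repeats for each $\zeta$-coordinate. At the end of the stage,

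$$|z|\le\big(\tfrac12+O(\eta)\big)b_s\le b_{s+1}.$$

The amplitudes in stage $s$ sum to $O(b_s)$. Hence $\|B-A\|=O(b_{s_0}^\kappa)<\eta/2$ at all times. Also $|z|\le2b_s$ between the corrections of stage $s$, and $|z|=O(b_s^\kappa)$ within them. This establishes (13) for each successive run and closes the induction.

Thus every iteration is a reflection, and $S_k=AU_k\Delta$ with $U_k$ orthogonal. The best vertex is always one of the fixed vertices. For small $\eta$, the assertions about volume, edge lengths and distance from $\mathbf 0$ follow from (4) and $\|A-I\|<\eta/2$. ■

*Proof of Corollary 3.2* Part (a) follows from affine invariance.

For (b), let $\tilde f$ have minimizer $\mathbf x^*$. Write its second-order Taylor polynomial there as $\tilde f(\mathbf x^*)+\|C(\mathbf x-\mathbf x^*)\|^2$, with $C$ invertible. A smooth cutoff at scale $d$ replaces $\tilde f$ by this polynomial on a ball of radius $d$ around $\mathbf x^*$, at a cost of $O(d)$ in the $C^2$ norm.

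Now add $\lambda^2\varphi(C(\mathbf x-\mathbf x^*)/\lambda)$, with $\varphi$ from Theorem 3.1. Its $C^2$ norm is $O(\varepsilon)$, uniformly for $0<\lambda\le1$. For small $\lambda$, its support and all the rescaled simplices lie in the ball. There the function is an affine rescaling of $f$, and Theorem 3.1 applies. ■

## 4. Final remarks

Theorem 3.1 limits what the probabilistic analysis suggested in ref. [6] can achieve for smooth functions. For $n\ge52$ and $\alpha=1$, smoothness, strong convexity and a condition number close to $1$ do not imply convergence from almost every initial simplex. For the function constructed here, every distribution of initial simplices with a positive density gives failure with positive probability.

Tuning $\beta$, $\gamma$ and $\delta$ does not help, since they are never used. Restarting when the simplex degenerates does not help either, since it stays nearly regular. A sufficient-decrease test of the kind used in refs. [8,13] would interrupt these runs, because the decrease per step tends to zero while the size of the simplex and the spread of its values do not.

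The theorem is an existence result in exact arithmetic. The set $\mathcal U$ given by the proof is very small, and the relevant differences of function values tend to zero. We do not claim that this mechanism explains the slow progress seen in computations. The bound $n\ge52$ comes from the arrangement of planes in Lemma 3.8 and is unlikely to be optimal. Our argument also does not decide whether $\mathbf x^{\mathrm T}\mathbf x$ itself has a set of failing initial simplices of positive measure.
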